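# Finite-sample Gaussianity of inferential models: when is the possibilistic Bernstein–von Mises theorem exact?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The possibilistic Bernstein–von Mises theorem says that the contour of a likelihood-based inferential model (IM) is approximately Gaussian in large samples. For which models does the approximation have no error at all? We consider smooth iid models with common support, a local envelope condition, nonsingular information and a consistent maximum likelihood estimator. In any dimension, if the contour is exactly Gaussian about that estimator at infinitely many sample sizes, then the log-likelihood is quadratic. For a scalar parameter we obtain the complete list: up to sufficiency, the model is either normal with an ancillary precision or inverse Gaussian with an ancillary level. No exponential family structure is assumed. If the log-likelihood is already known to be quadratic, the scalar classification holds for a single experiment, without iid or moment assumptions.

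**Keywords:** Ancillarity; characterization; inverse Gaussian; optional stopping; relative likelihood

## 1 Introduction

Le Cam (1986, p. xiv) warns that limit theorems "are logically devoid of content about what happens at any particular $n$." The inferential model (IM) framework heeds this warning by returning a possibility measure that is calibrated at every sample size (Martin, 2015, 2022). The cost is computational, since the IM's contour usually has to be simulated. The *possibilistic Bernstein–von Mises theorem* of Martin and Williams (2024, 2025) shows that the contour approaches a Gaussian one, and so offers a cheap substitute. Those authors motivate their theorem with the normal mean problem, where the substitute is exact, and they remark that exactness is lost outside the Gaussian model. Is it? Which models deliver finite-sample validity and the closed-form limit at the same time?

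Related questions have been answered within one-parameter natural exponential families. There, the normal, gamma and inverse Gaussian families are the only ones with exact renormalized saddlepoint approximations (Daniels, 1980; Blæsild and Jensen, 1985). Under smoothness conditions, they are also the only continuous ones whose likelihood ratio test is the uniformly most powerful unbiased test (Bar-Lev et al., 2002). Harremoës (2018) and Bar-Lev and Hoessly (2026) give further results of this kind. The arguments rely on the exponential family form, typically through a differential equation for the variance function. In another direction, a model on the whole line with quadratic log-likelihood is mixed normal precisely when its observed information is ancillary (e.g., Geyer, 2013, Theorem 3.1). That result does not say whether ancillarity is needed for exact inference.

This paper answers the exactness question for all regular scalar-parameter models. There are two classes of solutions, and each can be realized by observing a Brownian motion with drift until it meets a straight line. The proof has two parts. A large deviation argument, valid in every dimension, shows that exactness at infinitely many sample sizes makes the log-likelihood quadratic. The scalar quadratic case then becomes a uniqueness problem for the Radon transform, which we solve. An example shows that asymptotic expansions, of any order, cannot separate the exact models from the rest.

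## 2 Background

### 2.1 Possibility theory

A possibility contour is a function $\pi$ with values in $[0,1]$ and supremum 1. It assigns upper probability $\sup_{z\in H}\pi(z)$ to a set $H$. The probability-to-possibility transform (Dubois et al., 2004) turns the standard normal distribution on $\mathbb R^d$ into the *Gaussian contour*

$$\gamma(z)=G(\|z\|^2),$$

where $G$ is the $\chi^2_d$ survival function. We write $\phi$ for the univariate standard normal density.

### 2.2 Inferential models

Let $X^n=(X_1,\dots,X_n)$ be iid from $P_\theta$, with $\theta$ in an open connected set $\mathbb T\subseteq\mathbb R^d$. The densities $p_\theta$, relative to a $\sigma$-finite measure $\nu$, are positive throughout. Hence "almost surely" means the same thing for every $\theta$. Let $R(x^n,\theta)$ be the likelihood divided by its supremum over $\mathbb T$. The IM's contour is

$$\pi_{x^n}(\theta)=P_\theta\{R(X^n,\theta)\le R(x^n,\theta)\},$$

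and it is *valid*:

$$P_\theta\{\pi_{X^n}(\theta)\le\alpha\}\le\alpha,\qquad \alpha\in[0,1],\ \theta\in\mathbb T. \tag{1}$$

Write $\hat\theta_{x^n}$ for the maximum likelihood estimator and $J_{x^n}$ for the observed information. The possibilistic Bernstein–von Mises theorem states that, for regular models,

$$\check\pi_{X^n}(z)=\pi_{X^n}\bigl(\hat\theta_{X^n}+J_{X^n}^{-1/2}z\bigr)$$

converges in probability to $\gamma(z)$. Our notion of exactness allows any scaling matrix.

**Definition 1.** The IM is *Gaussian at sample size $n$* if, for almost every $x^n$, the likelihood has a maximizer $\hat\theta_{x^n}\in\mathbb T$ and there is a positive definite matrix $A_{x^n}$ such that

$$\pi_{x^n}(\theta)=\gamma\{A_{x^n}^{1/2}(\theta-\hat\theta_{x^n})\}\quad\text{for all }\theta\in\mathbb T. \tag{2}$$

Every maximizer has contour value 1, so (2) makes the maximizer unique. When $A_{x^n}=J_{x^n}$, (2) says that $\check\pi_{x^n}=\gamma$ wherever $\check\pi_{x^n}$ is defined.

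## 3 Exactness in the possibilistic Bernstein–von Mises theorem

### 3.1 Preview

A standard Brownian motion with drift $\theta>0$ first reaches the level $s>0$ at a time with the inverse Gaussian density

$$f_\theta(t\mid s)=s\,t^{-3/2}\,\phi\{(s-\theta t)/\sqrt t\},\qquad t>0. \tag{3}$$

If $T$ has this density, then $(s-\theta T)^2/T\sim\chi^2_1$ (Shuster, 1968). Now take $n$ iid observations with $s=1$. Their sum $T_n$ has density $f_\theta(\cdot\mid n)$, the estimator is $\hat\theta=n/T_n$, the observed information is $T_n$, and $-2\log R=T_n(\theta-\hat\theta)^2$. Shuster's result therefore gives $\check\pi=\gamma$ for every $n$.

So a skewed model can have an exactly Gaussian IM. The Bayesian theorem cannot be exact here, because every posterior lives on a half-line. A contour, unlike a density, needs no renormalization when it is restricted to a set containing its peak.

To describe the general picture, call a scalar model *quadratic* if

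$$p_\theta(x)=h(x)\exp\{\theta S(x)-\tfrac12\theta^2J(x)\},\qquad\theta\in\mathbb T. \tag{4}$$

An iid sample from such a model is again quadratic, with $S$ and $J$ replaced by their sums.

**Definition 2.** A quadratic model with $J>0$ almost surely is

- of *normal type* if $\mathbb T=\mathbb R$ and $J$ is ancillary;
- of *inverse Gaussian type* if, after replacing $\theta$ by $\pm\theta+c$ for some constant $c$, we have $\mathbb T=(0,\infty)$ and $S$ is almost surely positive and ancillary.

The following facts are essentially classical.

**Lemma 1.**

(a) In the normal type, $S\mid J\sim N(\theta J,J)$. In the inverse Gaussian type, $J\mid S$ has density $f_\theta(\cdot\mid S)$.

(b) In both types the IM is Gaussian, with $A=J$.

(c) For any $n$, an iid sample from a quadratic model is of a given type if and only if a single observation is.

*Proof.* Given an ancillary statistic, the ratio $p_\vartheta/p_\theta$ has conditional $P_\theta$-mean 1. In the normal type this identifies the conditional moment generating function of $S$. In the other type it reads

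$$E_\theta\bigl[e^{-(\vartheta^2-\theta^2)J/2}\mid S\bigr]=e^{-(\vartheta-\theta)S},\qquad\vartheta>\theta,$$

which is the Laplace transform of (3). This proves (a). In both types $\hat\theta=S/J\in\mathbb T$, and $-2\log R=(S-\theta J)^2/J$ is conditionally $\chi^2_1$, which proves (b). For (c), a sum of $n$ iid variables is almost surely positive if and only if each term is. Its Laplace transform is then the $n$th power of that of one term. ∎

The ancillary statistic may have any distribution on $(0,\infty)$, so both classes are infinite-dimensional. Our main result is that there are no others.

### 3.2 Main results

Write $\ell_x(\theta)=\log p_\theta(x)$, with dots for derivatives in $\theta$, and put $\bar p_B=\sup_{\theta\in B}p_\theta$.

**Regularity Conditions.**

1. For every $x$, the function $\ell_x$ is twice continuously differentiable.
2. Each point of $\mathbb T$ is the center of a closed ball $B\subset\mathbb T$ with
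$$\int\sup_{B}\bigl(1+\|\dot\ell_x\|^2+\|\ddot\ell_x\|\bigr)\,\bar p_B(x)\,\nu(dx)<\infty .$$
3. The Fisher information $I_\theta$ is nonsingular for every $\theta$.
4. The maximum likelihood estimator is consistent at every $\theta$.

**Theorem 1.** *Let $d=1$ and assume the regularity conditions. The following are equivalent.*

*(i) The IM is Gaussian at infinitely many sample sizes.*

*(ii) The IM is Gaussian at every sample size, with $A_{x^n}=J_{x^n}$.*

*(iii) The model is of normal type or of inverse Gaussian type.*

This follows from two results of separate interest. The first holds in all dimensions.

**Theorem 2.** *Let $d\ge1$ and assume the regularity conditions. If the IM is Gaussian at infinitely many sample sizes, then for almost every $x$ the function $\ell_x$ is a polynomial of degree at most two on $\mathbb T$.*

The second concerns one experiment, whose data may be dependent or adaptively collected. It does not use the regularity conditions.

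**Theorem 3.** *Let the data $X$ follow a quadratic model (4) on an open interval $\mathbb T$. The IM based on $X$ is Gaussian if and only if the model is of normal type or of inverse Gaussian type.*

Theorems 2 and 3 are proved in Appendices A and B.

*Proof of Theorem 1.* Lemma 1 shows that (iii) implies (ii), and (ii) clearly implies (i). Under (i), the model is quadratic by Theorem 2. Apply Theorem 3 to $X^n$, for one $n$ at which the IM is Gaussian, and then use Lemma 1(c). ∎

Could a clever parametrization produce further examples? It cannot, because Theorem 1 applies in every regular parametrization. In a natural exponential family, for instance, $(S,J)$ must lie on a line, so Lemma 1(a) forces the ancillary statistic to be constant. Only the normal and inverse Gaussian families remain. The gamma family, which appears in the earlier characterizations, drops out.

Theorem 3 also identifies the stopping rules that the two-sided $z$-test can ignore.

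**Corollary 1.** *Let $Y_t$ be a standard Brownian motion with drift $\theta$ in an open interval $\mathbb T$. Let $\tau$ be a possibly randomized stopping time such that, for each $\theta\in\mathbb T$, almost surely $0<\tau<\infty$ and $Y_\tau/\tau\in\mathbb T$. Then $(Y_\tau-\theta\tau)^2/\tau\sim\chi^2_1$ for all $\theta\in\mathbb T$ if and only if one of the following holds.*

- *$\mathbb T=\mathbb R$, and $(\tau,Y_\tau)$ is distributed as if $\tau$ were drawn in advance.*
- *$\mathbb T$ is a half-line with endpoint $c$, and $(\tau,Y_\tau)$ is distributed as if sampling stopped on first meeting a line of slope $c$, with intercept drawn in advance.*

*In each case the draw is independent of the path and its law is free of $\theta$.*

*Proof.* By Girsanov's theorem, (4) holds with $(S,J)=(Y_\tau,\tau)$. The chi-square law is equivalent to the IM being Gaussian with $A=J$. Now apply Theorem 3 and Lemma 1. ∎

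## 4 Illustrations

**Example 1.** *A near miss.* Run a Brownian motion with drift $\theta>0$ until it reaches 1, and then for as long again. We observe $T\sim f_\theta(\cdot\mid1)$ and a further increment $Y$, with $Y\mid T\sim N(\theta T,T)$. This model is quadratic, with $S=1+Y$ and $J=2T$. It is of neither type, since $\mathbb T=(0,\infty)$ and $\operatorname{Var}_\theta S=2/\theta$.

Use the subscript $n$ for sums over an iid sample. Then

$$Z=\frac{S_n-\theta J_n}{\sqrt{J_n}}=\frac{\zeta+\xi}{\sqrt2},\qquad \zeta=\frac{n-\theta T_n}{\sqrt{T_n}},$$

where $\xi$ is standard normal and independent of $\zeta$. Since $\zeta^2\sim\chi^2_1$ and $\xi$ is symmetric, $Z^2\sim\chi^2_1$ exactly.

Now $-2\log R\le Z^2$, with equality when $S_n>0$. Conditioning on $T_n$ gives

$$P_\theta(S_n\le0)\le E_\theta e^{-\theta S_n}\le e^{-n\theta}.$$

Thus, whenever the observed $S_n$ is positive,

$$0\le\gamma\{J_n^{1/2}(\theta-\hat\theta)\}-\pi_{x^n}(\theta)\le e^{-n\theta}.$$

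The Gaussian approximation is exponentially accurate, so no expansion in powers of $n^{-1/2}$ distinguishes this model from the exact ones. The example also shows that Corollary 1 needs the condition $Y_\tau/\tau\in\mathbb T$.

**Example 2.** *One sample size is not enough in Theorem 2.* Put $(c_1,c_2,c_3)=(5,-8,3)$ and $b(r)=\sum_\sigma c_\sigma\cos(\sigma r)$. Then $b(r)=O(r^4)$ near zero. For $\theta\in\mathbb R$ and small $\varepsilon>0$, define on $\mathbb R\times\{1,2,3\}$

$$p_\theta(y,\sigma)=\frac{\phi(r)}{\sigma}\cdot\frac{\frac13+\varepsilon c_\sigma\cos y}{1+\varepsilon b(r)\cos\theta},\qquad r=\frac{y-\theta}{\sigma}.$$

Summing over $\sigma$ and over the two signs of $r$ shows that $p_\theta$ is a density under which $|r|$ is half-normal.

For small $\varepsilon$, the ratio $\phi(r)/\{1+\varepsilon b(r)\cos\theta\}$ decreases strictly in $|r|$, from a maximum $\phi(0)$ that is free of $\theta$. At $n=1$, therefore, $\hat\theta=y$, the observed information is $\sigma^{-2}$, and $\pi(\theta)=\gamma(r)$. The log-likelihood is not quadratic. It is strictly concave with bounded second derivative, and the regularity conditions hold.

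**Example 3.** *Two parameters.* Let $Y_1\sim N(\theta_1,1)$ and $Y_2\mid Y_1\sim N(\theta_2,1/g)$, where $g=1+Y_1^2$. For an iid sample,

$$-2\log R=n(\bar Y_1-\theta_1)^2+\frac{\{\sum_i g_i(Y_{2i}-\theta_2)\}^2}{\sum_i g_i}.$$

Conditioning on the first coordinates shows that this is $\chi^2_2$. So the IM is Gaussian on $\mathbb R^2$ for every $n$, although the observed information is not ancillary. The list in Theorem 1 does not carry over directly to higher dimensions.

## 5 Conclusion

Among regular scalar-parameter models, the possibilistic Bernstein–von Mises theorem is exact at all sample sizes precisely for ancillary mixtures of normal or of inverse Gaussian experiments. For vector parameters we have shown that exactness forces a quadratic log-likelihood, but we have not classified the quadratic models that are exact. Example 3 shows that the answer must include sequential compositions of the scalar types. The corresponding question for profile-based marginal IMs is also left open.

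## Appendix A: Proof of Theorem 2

Throughout, $n$ runs through the sample sizes at which the IM is Gaussian. Call a sample *good* if (2) holds for it. Abbreviate $\hat\theta_n=\hat\theta_{X^n}$ and $A_n=A_{X^n}$, and put

$$\ell_n=\sum_{i=1}^n\ell_{X_i},\qquad W_n(\theta)=2\{\ell_n(\hat\theta_n)-\ell_n(\theta)\},\qquad V_n(\theta)=(\theta-\hat\theta_n)^\top A_n(\theta-\hat\theta_n).$$

With $G_{n,\theta}(w)=P_\theta\{W_n(\theta)\ge w\}$, equation (2) reads

$$G_{n,\theta}\{W_n(\theta)\}=G\{V_n(\theta)\}. \tag{5}$$

This has the following *ordering property*. If one good sample has at least as large a value of $W_n(\theta)$ as another, then it has at least as large a value of $V_n(\theta)$.

Fix $\theta_0\in\mathbb T$ and let $B_0$ be its ball from Condition 2. Let $U$ and $U'$ be the concentric closed balls with one half and one quarter of its radius. Condition 2 makes

$$K(\vartheta,\theta)=E_\vartheta\{\ell_X(\vartheta)-\ell_X(\theta)\}$$

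continuous on $B_0\times B_0$, and it gives uniform laws of large numbers on $B_0$. Condition 4 implies identifiability, so $K>0$ off the diagonal.

**Step 1: under any $P_\vartheta$, $A_n/n\to I_\vartheta$ in probability.**

Fix $h\in\mathbb R^d$. Put $\theta_n=\vartheta+h/\sqrt n$ and $\Delta_n=n^{-1/2}I_\vartheta^{-1}\dot\ell_n(\vartheta)$. The usual Taylor expansions give local asymptotic normality at $\vartheta$, together with

$$W_n(\theta_n)=(h-\Delta_n)^\top I_\vartheta(h-\Delta_n)+o_P(1).$$

By Le Cam's third lemma (van der Vaart, 1998, Example 6.7), $W_n(\theta_n)$ is asymptotically $\chi^2_d$ under $P_{\theta_n}$. Hence $G_{n,\theta_n}\to G$ uniformly.

Since $W_n(\theta_n)$ is tight under $P_\vartheta$, (5) gives $V_n(\theta_n)-W_n(\theta_n)=o_P(1)$. Taking the second difference over $-h,0,h$ yields $h^\top A_nh/n\to h^\top I_\vartheta h$.

**Step 2: there are $c,C>0$ such that, for all large $n$,**

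$$P_\theta(\hat\theta_n\notin U)\le Ce^{-cn},\qquad\theta\in U'. \tag{6}$$

For $b\in\partial U$, continuity and identifiability give $\sup_{\theta\in U'}\int\sqrt{p_\theta p_b}\,d\nu<1$. As a ball $B$ shrinks to its center $b$, uniformly in $\theta$,

$$\int\sqrt{p_\theta\bar p_B}\,d\nu-\int\sqrt{p_\theta p_b}\,d\nu\le\Bigl\{\int(\bar p_B-p_b)\,d\nu\Bigr\}^{1/2}\to0 .$$

So, for some $\epsilon>0$, we can cover $\partial U$ by $N$ balls satisfying $\int\sqrt{p_\theta\bar p_B}\,d\nu\le e^{-2\epsilon}$ for all $\theta\in U'$. Markov's inequality gives

$$P_\theta\bigl\{\sup\nolimits_B\ell_n-\ell_n(\theta)>-2n\epsilon\bigr\}\le e^{-n\epsilon}.$$

Thus $W_n\ge4n\epsilon$ on all of $\partial U$, except with probability at most $Ne^{-n\epsilon}$.

We transfer this bound to $V_n$. For $b\in\partial U$, choose $\vartheta\ne b$ in the interior of $B_0$ with $K(\vartheta,b)<\epsilon$. Under $P_\vartheta$, Step 1 and consistency give, uniformly on $B_0$ and in probability,

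$$W_n/n\to2K(\vartheta,\cdot),\qquad V_n/n\to(\cdot-\vartheta)^\top I_\vartheta(\cdot-\vartheta).$$

Hence there are $\epsilon_b>0$ and a neighborhood of $b$ on which, for each large $n$, some good sample has $W_n<4n\epsilon$ and $V_n>n\epsilon_b$. By compactness and the ordering property, there is $\epsilon'>0$ such that, for all large $n$ and all good samples,

$$W_n\ge4n\epsilon\text{ on }\partial U\quad\Longrightarrow\quad V_n>n\epsilon'\text{ on }\partial U.$$

By validity (1), $V_n(\theta)<n\epsilon'$ except with $P_\theta$-probability at most $G(n\epsilon')$, which is exponentially small. Outside the two exceptional events, the convex function $V_n$ is smaller at $\theta$ than anywhere on $\partial U$. Its minimizer $\hat\theta_n$ then lies in $U$, which proves (6).

**Step 3: there is $w_0>0$ such that, for $\theta\in U'$ and $0<w<w_0$,**

$$-\tfrac2n\log G_{n,\theta}(nw)\to w. \tag{7}$$

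This is a local form of the argument of Bahadur (1967). Take $w_0=2\min\{c,\min_{\partial U\times U'}K\}$.

Given $\eta>0$, cover $U$ by $N_\eta$ balls with $\int\bar p_B\,d\nu\le e^\eta$. On the event $\{W_n(\theta)\ge nw,\ \hat\theta_n\in B\}$ we have $\prod_ip_\theta(x_i)\le e^{-nw/2}\prod_i\bar p_B(x_i)$. Integrating and using (6),

$$G_{n,\theta}(nw)\le N_\eta e^{n\eta-nw/2}+Ce^{-cn}.$$

For the reverse bound, let $w<w'<w_0$. By continuity, some $\vartheta\in U$ has $2K(\vartheta,\theta)=w'$. The event

$$nw\le2\{\ell_n(\vartheta)-\ell_n(\theta)\}\le n(2w'-w)$$

has $P_\vartheta$-probability tending to 1, and it implies $W_n(\theta)\ge nw$. A change of measure gives

$$G_{n,\theta}(nw)\ge\{1-o(1)\}\,e^{-n(2w'-w)/2}.$$

Letting $\eta\downarrow0$ and $w'\downarrow w$ proves (7).

**Step 4: sampling from outside the model.**

Identity (5) holds almost surely, so it also holds for data from any $Q\ll P_{\theta_0}$. Take $dQ=(1+\delta g)\,dP_{\theta_0}$, where $|g|\le1$, $E_{\theta_0}g=0$ and $0<\delta<\min(1,e^c-1)$. By (6),

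$$Q(\hat\theta_n\notin U)\le(1+\delta)^nCe^{-cn}\to0.$$

Put $\lambda_g(\theta)=E_Q\{\ell_X(\theta)-\ell_X(\theta_0)\}$. For $\theta\in U$, the uniform law of large numbers gives, in $Q$-probability,

$$W_n(\theta)/n\to w_g(\theta):=2\{\max\nolimits_U\lambda_g-\lambda_g(\theta)\}.$$

We have $w_g(\theta)\le2K(\theta_0,\theta)+4\delta E_{\theta_0}\sup_U|\ell_X-\ell_X(\theta_0)|$. So we can fix $\delta$ and a ball $U''\subseteq U'$ about $\theta_0$, both independent of $g$, such that $w_g<w_0$ on $U''$.

For $\theta\in U''$, equations (5) and (7) and the monotonicity of $G_{n,\theta}$ give $-\frac2n\log G\{V_n(\theta)\}\to w_g(\theta)$. Since $-2\log G(v)\sim v$ as $v\to\infty$,

$$V_n(\theta)/n\to w_g(\theta)\quad\text{in $Q$-probability}.$$

Choose points $\theta_1,\dots,\theta_k\in U''$ and polynomials $q_j$ of degree at most two such that $f=\sum_jf(\theta_j)q_j$ for every polynomial $f$ of degree at most two. Each $V_n$ satisfies this identity. Hence so does $w_g$ on $U''$, and therefore so does $\lambda_g$. For $\theta\in U''$, the integrable variable

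$$D_\theta=\ell_X(\theta)-\sum\nolimits_j\ell_X(\theta_j)q_j(\theta)$$

thus satisfies $E_{\theta_0}\{(1+\delta g)D_\theta\}=0$ for every admissible $g$, including $g=0$. It follows that $D_\theta=0$ almost surely.

By continuity in $\theta$, almost every $\ell_x$ is a polynomial of degree at most two on $U''$. Countably many such balls cover the connected set $\mathbb T$, which completes the proof. ∎

## Appendix B: Proof of Theorem 3

Sufficiency is Lemma 1(b), so suppose that the IM is Gaussian. The likelihood has a unique maximizer in the open interval $\mathbb T$. Hence $J>0$ and $\hat\theta=S/J\in\mathbb T$ almost surely. Put

$$u=S/\sqrt J,\qquad v=\sqrt J,\qquad Z_\theta=u-\theta v=\sqrt J(\hat\theta-\theta).$$

Then $R=e^{-Z_\theta^2/2}$. Under $P_\theta$, the pair $(u,v)$ has law

$$\phi(u-\theta v)\,m(du,dv).$$

Here $m$ is free of $\theta$, finite on bounded sets, and carried by $\{v>0,\ u/v\in\mathbb T\}$.

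**Step 1: $|Z_\theta|$ is a pivot.**

The estimator is not almost surely equal to a constant $a$, since otherwise $p_a>p_\theta$ almost everywhere for $\theta\ne a$. Let $x$ and $y$ satisfy (2), with $\hat\theta_x\ne\hat\theta_y$. At some $\theta_*$ strictly between these two estimates, $|Z_{\theta_*}(x)|=|Z_{\theta_*}(y)|>0$. Hence $\pi_x(\theta_*)=\pi_y(\theta_*)$, and (2) gives $A_x/J(x)=A_y/J(y)$. Two points with the same estimate can be compared through a third. So $A/J$ equals a constant $\kappa^2$, and

$$\pi_x(\theta)=\gamma\{\kappa Z_\theta(x)\}.$$

Next, $m$ has no atoms. Suppose that $(u(x),v(x))$ were one, and choose $y$ and $\theta_*$ as above. For $\theta$ between $\theta_*$ and $\hat\theta_x$ we have $|Z_\theta(x)|<|Z_\theta(y)|$. So $\pi_x(\theta)-\pi_y(\theta)$ is at least the $P_\theta$-probability of the atom. As $\theta\to\theta_*$, the difference tends to zero and the probability does not, a contradiction.

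Distinct lines therefore meet in $m$-null sets, so only countably many lines have positive measure. For all but countably many $\theta$, then, $|Z_\theta|$ has a continuous distribution. For these $\theta$, $\pi_X(\theta)$ is uniform and $\kappa|Z_\theta|$ is half-normal. Scheffé's lemma extends the last statement to all $\theta\in\mathbb T$. Equivalently, for every even measurable $f\ge0$,

$$\int f(u-\theta v)\,dm=\kappa\int_{\mathbb R}f(r)\,e^{(1-\kappa^2)r^2/2}\,dr,\qquad\theta\in\mathbb T. \tag{8}$$

**Step 2: $\kappa=1$ and $\mathbb T$ is unbounded.**

If $\kappa>1$, then $\int(u-\theta v)^2\,dm$ is finite and constant in $\theta$. A second difference gives $\int v^2\,dm=0$, which is impossible. So $\kappa\le1$. By (8),

$$F(r):=m\{|u-\theta v|\le r\}\ge2\kappa r,$$

with strict inequality if $\kappa<1$.

We now average over $\theta$, in the spirit of Woodroofe (1986). Write $a=u/v$. For a bounded open interval $D\subseteq\mathbb T$ of length $|D|$, Fubini's theorem gives

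$$|D|\,F(r)=\int\bigl|D\cap[a-r/v,\,a+r/v]\bigr|\,dm. \tag{9}$$

Divide by $2r$ and let $r\downarrow0$. Fatou's lemma yields

$$\int_{\{a\in D\}}v^{-1}\,dm\le\kappa|D|. \tag{10}$$

If $\mathbb T$ were bounded, we could take $D=\mathbb T$. Then (9), (10) and dominated convergence would give

$$\kappa|\mathbb T|\le\int\min\{|\mathbb T|/(2r),\,1/v\}\,dm\to0\qquad(r\to\infty),$$

which is false. After a reflection, we may assume that $\mathbb T$ is unbounded above.

Apply (9) with $r=1$ and $D=(L,2L)$, for $L$ large, and fix $\epsilon\in(0,1)$. Points with $v>1/(\epsilon L)$ contribute only if $(1-\epsilon)L<a<(2+\epsilon)L$. By (10), their total contribution is at most $2\kappa(1+2\epsilon)L$. All other contributing points lie in

$$E_L=\{0<v\le1/(\epsilon L),\ |u|\le1+2/\epsilon\},$$

and they contribute at most $L\,m(E_L)$. These bounded sets decrease to the empty set, so $m(E_L)\to0$. Letting $L\to\infty$ and then $\epsilon\downarrow0$ gives $F(1)\le2\kappa$. Thus $\kappa=1$.

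After a translation, $\mathbb T$ is either $\mathbb R$ or $(0,\infty)$. For every even Lebesgue-integrable $f$, (8) now reads

$$\int f(u-\theta v)\,dm=\int_{\mathbb R}f(r)\,dr,\qquad\theta\in\mathbb T. \tag{11}$$

**Step 3: the case $\mathbb T=\mathbb R$.**

Let $m^*$ be the average of $m$ and its reflection through the origin. By (11), each map $(u,v)\mapsto u-\theta v$ sends $m^*$ to Lebesgue measure. We invert this Radon transform by filtered back-projection (Natterer, 1986).

Take Schwartz functions

$$g(u)=\int\hat g(\xi)e^{i\xi u}\,d\xi,\qquad\chi(v)=\int\hat\chi(\eta)e^{i\eta v}\,d\eta,$$

where $\hat g$ has compact support not containing zero. Substituting $\eta=-\theta\xi$ gives

$$g(u)\chi(v)=\int k_\theta(u-\theta v)\,d\theta,\qquad k_\theta(r)=\int\hat g(\xi)\,\hat\chi(-\theta\xi)\,|\xi|\,e^{i\xi r}\,d\xi .$$

The function $(\theta,r)\mapsto k_\theta(r)$ is Schwartz, and $\int k_\theta(r)\,dr=0$. Fubini's theorem therefore gives $\int g(u)\chi(v)\,dm^*=0$.

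The $u$-marginal of $m^*$ is Lebesgue measure, by the case $\theta=0$. So the $u$-marginal of $\chi(v)\,m^*$ has a bounded density. We have just shown that the Fourier transform of this density is supported at the origin. The density is therefore a polynomial, and hence constant.

As $\chi$ is arbitrary, $m^*$ is invariant under translations in $u$. Restricting to $v>0$ gives $m=du\otimes\lambda(dv)$ for some measure $\lambda$. Thus $v$ has law $\lambda$ under every $P_\theta$, and the model is of normal type.

**Step 4: the case $\mathbb T=(0,\infty)$.**

Now $m$ is carried by the open positive quadrant, and (11) supplies only a limited range of directions. We compensate by continuing the hyperbolic rotation $(u,v)\mapsto(su,v/s)$ to complex $s$. This device is familiar from quantum field theory (Bisognano and Wichmann, 1975).

Fix $\beta,t>0$. For $\operatorname{Im}z>0$, define

$$\Psi(z)=z\int(zu-\beta v/z+it)^{-2}\,dm .$$

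On compact sets of $z$, the integrand is bounded by a multiple of $(1+u+v)^{-2}\le\{1+(u-v)^2\}^{-1}$. This is $m$-integrable by (11), so $\Psi$ is holomorphic.

Write $z=se^{i\omega}$ with $0<\omega<\pi$, and put $\theta=\beta/s^2$. Then

$$zu-\beta v/z=s(u-\theta v)\cos\omega+i\,s(u+\theta v)\sin\omega .$$

Because $u$ and $v$ are positive,

$$|zu-\beta v/z+it|^2\ge s^2(u-\theta v)^2+t^2. \tag{12}$$

By (11) and (12),

$$|\Psi(z)|\le s\int_{\mathbb R}\frac{dr}{s^2r^2+t^2}=\frac{\pi}{t}.$$

The bound (12) also permits dominated convergence as $\omega$ tends to $0$ or $\pi$ with $s$ fixed. The real part of the limiting integrand is an even function of $u-\theta v$, so (11) gives

$$\operatorname{Re}\Psi(se^{i\omega})\to\pm s\int_{\mathbb R}\frac{s^2r^2-t^2}{(s^2r^2+t^2)^2}\,dr=0 .$$

A bounded harmonic function on the upper half-plane has nontangential limits almost everywhere and is their Poisson integral (Garnett, 1981, Ch. I). The arcs $|z|=s$ meet the real axis at right angles, so these limits are zero for $\operatorname{Re}\Psi$. Hence $\operatorname{Re}\Psi\equiv0$ and $\Psi$ is constant.

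Let $\mathcal L(\alpha,\beta)=\int e^{-\alpha u-\beta v}\,dm$, which is finite and continuous for $\alpha,\beta>0$. Evaluating $\Psi$ at $z=is$ shows that

$$s\int(su+\beta v/s+t)^{-2}\,dm=\int_0^\infty ye^{-ty}\,s\,\mathcal L(sy,\beta y/s)\,dy$$

does not depend on $s>0$. This holds for all $\beta,t>0$. Uniqueness of the Laplace transform in $t$ therefore gives

$$s\,\mathcal L(s\alpha,\beta/s)=\mathcal L(\alpha,\beta),\qquad s,\alpha,\beta>0 .$$

By uniqueness again, the map $(u,v)\mapsto(su,v/s)$ sends $m$ to $m/s$.

This map preserves $uv=S$. In the coordinates $(u,S)$, the locally finite measure $u^{-1}m$ is thus invariant under dilations of $u$. Uniqueness of Haar measure on $(0,\infty)$ gives $m=du\otimes\lambda(dS)$ for some measure $\lambda$. Consequently

$$P_\theta(S\in E)=\int_E\int_0^\infty\phi(u-\theta s/u)\,du\;\lambda(ds)=\tfrac12\lambda(E).$$

The last equality follows from the substitution $u=s/\sqrt t$, because (3) integrates to one. So $S$ is positive and ancillary, and the model is of inverse Gaussian type. ∎
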